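# On the Need for Exploration in the Censored Newsvendor Problem with Mixed Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besbes and Muharremoglu (2013) showed that a newsvendor who sees only the sales of a discrete good must overstock on purpose, so that regret grows like $\log T$. We determine how far this conclusion can be improved when demands are independent draws from an unknown mixture of Poisson distributions. Suppose that the optimal order lies between $m$ and $M>m$, and that the distribution function stays at least $\varepsilon$ away from the critical fractile. We show that the minimax regret changes from logarithmic to bounded when $\varepsilon$ crosses a threshold of order $2^{-m}/\sqrt m$. For small $\varepsilon$ and $m=\gamma\log_2(1/\varepsilon)$, with $\gamma<1$ bounded away from one, we identify the coefficient of $\log T$ as $\varepsilon^{-\kappa(\gamma)}$ up to factors polylogarithmic in $1/\varepsilon$. The exponent $\kappa$ is explicit and reveals a second transition at $\gamma\approx0.861$. Below it, experimenting with one extra unit is optimal to this precision. Above it, such experiments lose a power of $1/\varepsilon$, and efficient policies must occasionally overstock by a large amount.

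*Key words:* demand censoring; newsvendor; mixed Poisson demand; minimax regret; exploration

## 1. Introduction

A retailer that sells out learns that demand reached its stock, but not whether one more unit would have sold. Besbes and Muharremoglu (2013), henceforth BM, showed that this missing bit governs learning when demand is discrete. If it is recorded, regret stays bounded as the horizon $T$ grows. If it is not, regret is of order $\log T$, a rate they attain by periodically ordering one extra unit.

BM interpret these results as statements about coarse demand, such as that of a slow-moving item. Their simulations suggest that the effect fades as demand becomes finer. Their theorems do not say where it fades, and in their class of distributions it persists at every order size (Example 1 below).

This paper locates the boundary in a standard nonparametric model of count data: Poisson demand with a random rate of unknown law. It makes two contributions. First, the logarithmic lower bound holds up to a critical order size and fails beyond it. We determine that size to within an additive constant. Second, we quantify the cost of exploration below the critical size and show that the best type of experiment changes before the need for experiments disappears.

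### 1.1. Summary of Main Results

Let $m$ be a lower bound on the optimal order and $\varepsilon$ the separation parameter of BM. Theorems 1 and 2 place the transition between logarithmic and bounded regret at

$$m=\log_2(1/\varepsilon)-\tfrac12\log_2\log_2(1/\varepsilon)+O(1).$$

Above this size, sales data predict the missing bit well enough on average that no deliberate overstocking is needed.

Theorems 3 and 5 give matching bounds below the transition. For fixed $\gamma=m/\log_2(1/\varepsilon)$ and small $\varepsilon$, the picture is as follows. The first two rates hold up to powers of $\log(1/\varepsilon)$.

| Range | Minimax regret as $T\to\infty$ | Experiment that attains it |
|---|---|---|
| $\gamma\le\gamma_1\approx0.861$ | $\varepsilon^{-1}\log T$ | one extra unit |
| $\gamma_1<\gamma<1$ | $\varepsilon^{-\kappa(\gamma)}\log T$, with $0<\kappa(\gamma)<1$ | rare, large overstocks |
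| $\gamma\ge1$ | bounded | none |

Theorem 4 shows that large overstocks are necessary in the middle range.

Later work on censored demand has moved in other directions. Lugosi et al. (2017) allow adversarial demand, and Han et al. (2026) obtain near-optimal regret in multiperiod systems. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) study decisions made from a fixed censored sample. These papers allow essentially arbitrary demand beyond the censoring point. To our knowledge, the regret transitions above have not been identified before.

### 1.2. Connection to Structured Bandits and Polynomial Approximation

Structure linking the actions of a bandit problem can remove logarithmic regret (Lattimore and Munos 2014). It can also make clearly poor actions the best experiments (Lattimore and Szepesvári 2017). Graves and Lai (1997) describe optimal regret coefficients through a variational problem. Here we evaluate the worst-case coefficient for an infinite-dimensional class. Like BM, we use the change-of-measure argument of Lai and Robbins (1985).

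Our hard instances rely on moment matching for Poisson mixtures, as in Wu and Yang (2016). The pairing of such instances with linear estimators follows Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). We reduce the problem to a weighted polynomial extremal problem and solve it by the methods of Mhaskar and Saff (1985) and Buyarov and Rakhmanov (1999). The estimates needed are proved in the appendix.

### 1.3. Mixed Poisson Demand

Demand is mixed Poisson when customers buy single units and arrive according to a Poisson process whose intensity varies randomly from day to day. The class contains the Poisson model used for sales data by Conrad (1976) and the negative binomial model of Agrawal and Smith (1996). It also allows zero inflation, several modes, and heavy tails.

## 2. Problem Formulation

Demands $D_1,D_2,\dots$ are i.i.d. nonnegative integers with distribution function $F$ and probabilities $p_j$. Leftover units perish. The unit underage and overage costs are $b,h>0$. Put $\beta=b/(b+h)$ and $x^*=\min\{x:F(x)\ge\beta\}$. The expected cost of ordering $x$ exceeds that of ordering $x^*$ by

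$$\Delta_F(x)=(b+h)\sum_{k=\min\{x,x^*\}}^{\max\{x,x^*\}-1}|F(k)-\beta|. \tag{1}$$

### 2.1. Information and Admissible Policies

In period $t$ the decision maker orders a nonnegative integer $x_t$ and observes only $\min\{D_t,x_t\}$. Policies are nonanticipating. They may be randomized and may depend on $T$ and on the parameters of the class below.

### 2.2. Objective

For a class $\mathcal P$ of distributions, define

$$\mathcal R(T)=\inf_{\text{policies}}\ \sup_{F\in\mathcal P}\ \mathbb E\sum_{t=1}^T\Delta_F(x_t),\qquad 
\underline V=\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T},\qquad 
\overline V=\limsup_{T\to\infty}\frac{\mathcal R(T)}{\log T}.$$

### 2.3. Assumptions

Let $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. We call $F$ *mixed Poisson* if $p_j=\int\pi_j\,dG$ for some probability measure $G$ on $[0,\infty)$ with finite mean. For integers $1\le m<M$, the class $\mathcal P=\mathcal P(m,M,\varepsilon)$ consists of the mixed Poisson distributions satisfying

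(i) $m\le x^*\le M$;

(ii) $|F(k)-\beta|\ge\varepsilon$ for $k=x^*-1,x^*$, and hence for every $k\ge0$.

This is a subclass of BM's class. By their Theorems 2 and 5, regret is bounded if either demand or a lost sales indicator is observed. Any growth in $T$ is therefore due to censoring.

We write $\alpha=\min\{\beta,1-\beta\}/4$ and $L=\log(1/\varepsilon)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $b$ and $h$ and may change between lines.

**Example 1.** Shift BM's hard instances by $m$: demand equals $m$ with probability $\beta\pm\varepsilon$ and $m+1$ otherwise, where $\varepsilon\le\alpha$. Orders of at most $m$ reveal nothing, and larger orders yield information at most $C\varepsilon^2$ per period. Lemma 4 below gives a regret coefficient of at least $c/\varepsilon$, for every $m$. Both distributions are log-concave, so a large order size does not remove the logarithm even under that shape constraint.

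## 3. The Threshold for Active Exploration

### 3.1. A Lower Bound on Achievable Performance

**Theorem 1.** *If $\varepsilon\le(\alpha/34)\,2^{-m}/\sqrt m$, then $\underline V\ge c/m$.*

*Proof Sketch and Intuition.* We construct two Poisson mixtures whose probabilities $p_0,\dots,p_{m-1}$ agree exactly, but whose optimal orders are $m$ and $m+1$. No number of periods at level $m$ can distinguish them. The largest possible discrepancy in $p_m$ between such mixtures is of order $2^{-m}/\sqrt m$.

### 3.2. A Policy with Bounded Regret

Define

$$e_x=2\binom{2x}{x}8^{-x}\le\frac{2}{\sqrt{\pi x}}\,2^{-x}.$$

This sequence is decreasing. The next lemma supplies a substitute for the lost sales indicator.

**Lemma 1.** *For each $x\ge1$ there is a function $v_x$, with $v_x(j)=0$ for $j\ge x$, such that $|F(x)-\mathbb E v_x(D)|\le e_x$ for every mixed Poisson $F$.*

The value $v_x(D)$ can be computed from the sales at level $x$.

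**Algorithm 1.** Start with the estimate $x=m$. In stage $j=1,2,\dots$:

*Step 1. Ordering.* Order $x$ for $j$ periods. Let $\bar f$ and $\bar v$ be the averages of $\mathbf 1\{D_t<x\}$ and $v_x(D_t)$ over the stage.

*Step 2. Updating.* If $x>m$ and $\bar f\ge\beta$, decrease $x$ by one. Otherwise, if $x<M$ and $\bar v<\beta$, increase $x$ by one.

**Theorem 2.** *If $\varepsilon>e_m$, the regret of Algorithm 1 is bounded uniformly over $T$ and $F\in\mathcal P$. The bound may depend on $m,M,\varepsilon,b,h$.*

The policy always orders its current estimate and uses neither $T$ nor $\varepsilon$. The thresholds in Theorems 1 and 2 differ by a factor that depends only on $\beta$. This gives the critical order size stated in §1.1.

## 4. The Price of Exploration Below the Threshold

For $0\le\theta\le1$, $x\ge1$, and $r\ge0$, put

$$B(\theta)=1+\theta+\frac{\sin\pi\theta}{\pi},\qquad 
\Psi(x,r)=\max_{0\le\theta\le1}\{x\log B(\theta)+(1-\theta)r\}.$$

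The function $B$ increases from 1 to 2. For $\gamma<1$, define

$$\kappa(\gamma)=\min\Big\{1,\ 2\min_{0\le\theta<1}\frac{1-\gamma\log_2B(\theta)}{1-\theta}\Big\}. \tag{2}$$

Then $\kappa(\gamma)=1$ exactly when

$$\gamma\le\gamma_1:=\min_{0<\theta\le1}\frac{1+\theta}{2\log_2B(\theta)}\approx0.861.$$

Since $B'(1)=0$, we also have $\kappa(\gamma)\to0$ as $\gamma\uparrow1$.

### 4.1. Lower Bounds on Achievable Performance

**Theorem 3.** *Fix $\bar\gamma<1$. There are $C_0,\varepsilon_0>0$, depending only on $\bar\gamma,b,h$, such that whenever $\varepsilon\le\varepsilon_0$ and $\gamma=m/\log_2(1/\varepsilon)\le\bar\gamma$,*

$$\underline V\ge L^{-C_0}\varepsilon^{-\kappa(\gamma)}.$$

*Proof Sketch and Intuition.* We suppress powers of $L$. One extra unit costs $\varepsilon$ per period and yields information $\varepsilon^2$. A large overstock costs about one and yields information $\eta^2$, where $\eta$ is the overall distance between the two candidate distributions. The price of information is thus $\min\{\varepsilon^{-1},\eta^{-2}\}$.

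Two Poisson mixtures that agree below $m$ and differ by $\varepsilon$ at $m$ may be forced to differ by much more further out. The smallest attainable distance is $\eta=e^{-r}$, where $\Psi(m,r)=L$. Solving this equation gives (2).

The next result shows that policies confined to local experiments cannot benefit from this effect.

**Theorem 4.** *Suppose that $\varepsilon\le(\alpha/34)\,2^{-m}/\sqrt m$. Consider policies, one for each $T$, that order more than $8m/7$ in $o(\log T)$ periods in expectation under every $F\in\mathcal P$ with $x^*=m$. Their worst-case regret is at least*

$$(1-o(1))\,\frac{c}{m^5\varepsilon}\log T.$$

### 4.2. A Near-Optimal Policy

The policy estimates $F(x)$ by combining many observations at level $x$ with a few at a level $y$, which may be much higher.

**Lemma 2.** *Suppose that $17000\,x^3e^{-\Psi(x,r)}\le\varepsilon$, and let $y=\lceil(x+1)r\rceil$. There are functions $u$ and $v$ such that $u(j)=0$ for $j\ge y$, $v(j)=0$ for $j\ge x$, $|u|\le\varepsilon e^r/4$, and*

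$$|F(x)-\mathbb Eu(D)-\mathbb Ev(D)|\le\varepsilon/2$$

*for every mixed Poisson $F$.*

The policy has a *local* mode and a *distant* mode. The distant mode is used under the hypotheses of Theorem 3, with

$$r^*=\min_{0\le\theta<1}\frac{L-m\log B(\theta)}{1-\theta},\qquad 
\bar r=r^*+\frac{\log(17000(2L)^3)}{1-\bar\gamma}. \tag{3}$$

For $m\le x<2L$, it takes $(u,v,y)$ from Lemma 2 with $r=\bar r$. For $x\ge2L$, it takes $u=0$ and $v=v_x$. In local mode, set $v=0$. Let $n=32(1+2\max|v|)^2/\varepsilon^2$, with the maximum taken over all levels $x\in[m,M]$.

**Algorithm 2.** Run the following steps until period $T$.

*Step 1. Initial estimate.* Order $M$ for $\lceil\sqrt{\log T}\rceil$ periods. Let $x$ be the empirical $\beta$-quantile of sales, projected onto $[m,M]$.

*Step 2. Downward test.* Order $x$ for $\lceil n\log T\rceil$ periods. The test passes if the average of $\mathbf 1\{D_t<x\}$ is below $\beta$. Record the average $\bar v$ of $v(D_t)$.

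*Step 3. Upward test.*

- *Local mode.* Order $x+1$ until $W=\sum(\mathbf 1\{D_t\le x\}-\beta)$, summed over this step, satisfies $|W|\ge(\log T)/(8\varepsilon)$. The test passes if $W>0$.
- *Distant mode.* If $x<2L$, order $y$ for $\lceil8e^{2\bar r}\log T\rceil$ periods and let $\bar u$ be the average of $u(D_t)$. Otherwise set $\bar u=0$. The test passes if $\bar u+\bar v\ge\beta$.

*Step 4. Commitment.* If both tests pass, order $x$ from then on. Otherwise order $M$ for $\lceil\varepsilon^{-2}\log T\rceil$ periods, and then commit to the projected empirical quantile of those sales.

**Theorem 5.** *The local mode gives $\overline V\le(b+h)/(8\varepsilon)$ for all $m,M,\varepsilon$. Under the hypotheses of Theorem 3, with $C_0$ and $\varepsilon_0$ adjusted if necessary, the better of the two modes gives*

$$\overline V\le L^{C_0}\varepsilon^{-\kappa(\gamma)}.$$

The bounds in Theorems 3 and 5 do not depend on $M$. For fixed $\gamma\in(\gamma_1,1)$, Theorem 4 shows that local experimentation loses a factor $\varepsilon^{-(1-\kappa(\gamma))}$, up to powers of $L$.

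## 5. Numerical Illustration

The values below come from the formulas above.

| $m$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $e_m$ | 0.188 | 0.0342 | 0.00705 | 0.00153 | 0.000344 |

With a separation of one percentage point, an optimal order of at least six units suffices for bounded regret. In the middle range, $\kappa(0.90)\approx0.82$, $\kappa(0.95)\approx0.53$, and $\kappa(0.99)\approx0.18$.

## 6. Conclusions

For mixed Poisson demand, BM's logarithmic price of censoring is confined to order sizes up to about $\log_2(1/\varepsilon)$. Their one-unit experiments are near optimal only up to about $0.861\log_2(1/\varepsilon)$.

Three limitations remain. Theorems 1 and 2 leave a window of bounded width in $m$, and Theorems 3 and 5 are not uniform as $\gamma\uparrow1$. We have not optimized the terms of lower order in $T$, which can dominate over long horizons. Finally, the estimators in Lemmas 1 and 2 may have large coefficients, and we make no claim about their robustness outside the model.

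## Appendix A. Proofs

### Preliminaries

We use classical facts about the Laguerre polynomials $\mathcal L_j$ and the Bessel function $J_0$; see Szegő (1975, §§5.1, 5.4, 7.21). The $\mathcal L_j$ are orthonormal for $e^{-t}dt$ on $(0,\infty)$, have leading coefficient $(-1)^j/j!$, and satisfy $|\mathcal L_j(t)|\le e^{t/2}$. Moreover $|J_0|\le1$, and

$$\sum_{j}\pi_j(\lambda)\mathcal L_j(t)=J_0(2\sqrt{\lambda t}),\qquad 
\int_0^\infty\pi_j(\lambda)J_0(2\sqrt{\lambda t})\,d\lambda=e^{-t}\mathcal L_j(t). \tag{A1}$$

The Hankel transform $\mathcal Hf(t)=\int_0^\infty f(\lambda)J_0(2\sqrt{\lambda t})\,d\lambda$ extends to a self-adjoint unitary operator on $L^2(0,\infty)$.

Let $\omega_a$ be the arcsine law on $[0,a]$, that is, the law of $a(1+\cos\phi)/2$ for $\phi$ uniform on $[0,\pi]$. Its potential $\int\log|t-z|\,d\omega_a(z)$ is at least $\log(a/4)$ for every complex $t$. For $t\ge0$, it equals $\log(a/4)+g_a(t)$, where

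$$g_a(t)=\int_a^{\max\{a,t\}}\frac{dy}{\sqrt{y(y-a)}}.$$

The function $\Psi$ is nondecreasing in $x$ and convex in $r$, and

$$x\log2=\Psi(x,0)\le\Psi(x,r)\le x\log2+r.$$

Suppose that $\gamma\le\bar\gamma<1$, and put $d=1-\bar\gamma$. Since $L-m\log2\ge dL$, definition (3) gives

$$dL\le r^*\le L,\qquad \Psi(m,r^*)=L,\qquad \varepsilon^{-\kappa(\gamma)}=\min\{\varepsilon^{-1},e^{2r^*}\}.$$

The chord of $\Psi(m,\cdot)$ over $[0,r^*]$ has slope at least $d$. By convexity,

$$\Psi(m,r^*+s)\ge L+ds\quad(s\ge0),\qquad \Psi(m,r^*-s)\le L-ds\quad(0\le s\le r^*). \tag{A2}$$

### An extremal problem

**Lemma 3.** *Let $x\ge1$ be an integer, $r\ge0$, and $Q(t)=\max\{t,\ r+t/2\}$.*

*(a) Every monic real polynomial $P$ of degree $x$ satisfies $\big(\int_0^\infty P^2e^{-2Q}\big)^{1/2}\ge\frac13x!\,e^{-\Psi(x,r)}$.*

*(b) Some such polynomial satisfies $\int_0^\infty|P|e^{-Q}\le1500\,x^3x!\,e^{-\Psi(x,r)}$.*

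**Proof.** *Step 1: the relevant interval.* Write $Q(t)=r+t/2+(t/2-r)^+$. Integrating in $\phi$ gives

$$q(a):=\int Q\,d\omega_a=\max_{0\le\theta\le1}\{(1-\theta)r+aB(\theta)/4\},$$

with the maximum attained at $\theta_a=\omega_a(\{t>2r\})$. Similarly,

$$s(a):=aq'(a)=\int tQ'(t)\,d\omega_a(t)=aB(\theta_a)/4.$$

The function $s$ is continuous, strictly increasing, and smooth except possibly at $2r$. It satisfies $a/4\le s(a)\le a/2$. Choose $A\in[2x,4x]$ with $s(A)=x$.

For every $\theta$, the inequality $\log z\le z-1$ gives

$$x\log B(\theta)+(1-\theta)r\le x\log B(\theta_A)-x+q(A)=x\log B(\theta_A)+(1-\theta_A)r.$$

Thus $\theta_A$ attains $\Psi=\Psi(x,r)$, and

$$x\log(A/4)-q(A)=x\log x-x-\Psi. \tag{A3}$$

*Step 2: proof of (a).* On $[0,A]$ we have $dt=\pi\sqrt{t(A-t)}\,d\omega_A$. Jensen's inequality and the potential bound yield

$$\int_0^AP^2e^{-2Q}dt\ge\frac{\pi A}{4}\exp\{2x\log(A/4)-2q(A)\}.$$

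Now use (A3), $A\ge2x$, and $x!\le e\sqrt x\,(x/e)^x$. The right side is at least $\frac{\pi}{2e^2}(x!)^2e^{-2\Psi}$, which proves (a).

*Step 3: a distribution of zeros.* We have

$$s(a)=\frac1\pi\int_0^a\frac{\sqrt t\,Q'(t)}{\sqrt{a-t}}\,dt.$$

Abel inversion gives $\int_0^y(y-a)^{-1/2}ds(a)=\sqrt y\,Q'(y)$ for almost every $y$. Dividing by $\sqrt y$ and integrating,

$$\int_0^\infty g_a(t)\,ds(a)=Q(t)-Q(0).$$

Let $\mu=\int_0^A\omega_a\,ds(a)$, a nonatomic positive measure of mass $x$ on $[0,A]$. Integration by parts gives

$$\int_0^A\log(a/4)\,ds(a)=x\log(A/4)-q(A)+Q(0).$$

Since $g_a\ge0$, these identities and (A3) imply, for $t\ge0$,

$$U(t):=\int\log|t-z|\,d\mu(z)\le Q(t)+x\log x-x-\Psi. \tag{A4}$$

An interval of length $y$ has $\omega_a$-measure at most $\sqrt{y/a}$. Because $a\ge2s(a)$, it follows that

$$\mu([t-y,t+y])\le2\sqrt{xy}. \tag{A5}$$

*Step 4: proof of (b).* Choose $0=t_0<\dots<t_x=A$ so that each $S_k=[t_{k-1},t_k]$ has $\mu$-measure one. Put $P(t)=\prod_{k=1}^x(t-t_k)$. For $t\ge A$, clearly $\log|P(t)|\le U(t)$.

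For $t\in S_j$, compare $|t-t_k|$ with the distances from $t$ to points of $S_k$ when $k<j$, and to points of $S_{k+1}$ when $j\le k<x$. Bounding the last factor by $A$ gives

$$\log|P(t)|\le U(t)-\int_{S_j}\log|t-z|\,d\mu(z)+\log A.$$

By (A5), under $\mu$ restricted to $S_j$, the variable $|t-z|$ stochastically dominates $Z^2/(4x)$, with $Z$ uniform on $[0,1]$. The integral is therefore at least $-2-\log(4x)$. With (A4), we obtain

$$|P(t)|e^{-Q(t)}\le16e^2x^2\,x!\,e^{-\Psi}\qquad(t\ge0).$$

Use this bound on $[0,12x]$. On the remainder, $|P(t)|\le t^x$, so

$$\frac1{x!}\int_{12x}^\infty|P|e^{-Q}\le e^{-r-3x}4^{x+1}\le4e^{-r}2^{-x}\le4e^{-\Psi}.$$

Adding the two contributions proves (b). $\square$

### Lower bounds

For two distributions $F_+$ and $F_-$, let $I_x$ be the Kullback–Leibler divergence of the law of $\min\{D,x\}$ under $F_+$ from its law under $F_-$.

**Lemma 4.** *Suppose that $F_\pm(m)=\beta\pm\varepsilon$, that $F_+$ has optimal order $m$, and that $\sup_xI_x<\infty$. Suppose also that $I_x\le\Delta_{F_+}(x)/\Gamma$ for all $x\le x_0$, where $\Gamma>0$ and $x_0\le\infty$. If a sequence of policies orders more than $x_0$ in $o(\log T)$ expected periods under $F_+$, then the larger of its two regrets is at least $(\Gamma-o(1))\log T$.*

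**Proof.** Let $R$ be the larger regret, and let $\tau$ count the periods with $x_t>m$. By the chain rule, the divergence between the two laws of the history is

$$I=\sum_t\mathbb E_+I_{x_t}\le R/\Gamma+o(\log T).$$

Equation (1) and the Bretagnolle–Huber inequality give

$$2R\ge\frac{(b+h)\varepsilon T}{2}\big[\mathbb P_+(\tau\ge T/2)+\mathbb P_-(\tau<T/2)\big]\ge\frac{(b+h)\varepsilon T}{4}e^{-I}.$$

Hence $\log R+R/\Gamma\ge(1-o(1))\log T$, which implies the claim. $\square$

**Lemma 5.** *Let $r\ge0$ satisfy $34\sqrt m\,\varepsilon e^{\Psi(m,r)}\le\alpha$. There are $F_\pm\in\mathcal P(m,m+1,\varepsilon)$ with $F_\pm(m)=\beta\pm\varepsilon$ such that:*

*(a) $p_j^+=p_j^-$ for $j<m$, and $p_j^\pm\ge\alpha/(15m)$ for $j\le2m$;*

*(b) $I_{m+1}\le Cm\varepsilon^2$, and $I_x\le Ce^{-2r}$ for all $x$;*

*(c) the mixing measures satisfy $\|G_+-G_-\|\le68\sqrt m\,\varepsilon e^{\Psi(m,r)}$, where $\|\cdot\|$ is the total variation norm.*

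**Proof.** Write $\Psi=\Psi(m,r)$.

*Step 1: matching the first $m$ probabilities.* Let $P$ be the monic orthogonal polynomial of degree $m$ for the weight $e^{-2Q}$ on $(0,\infty)$. Put

$$N^2=\int P^2e^{-2Q},\qquad \sigma(t)=(-1)^mP(t)e^{t-2Q(t)}/N.$$

The inequalities $Q\ge t$ and $Q\ge r+t/2$ give $\int\sigma^2\le1$ and $\int\sigma^2e^{-t}\le e^{-2r}$, respectively. Let $g=\mathcal H\sigma$. Then $\|g\|_2\le1$, and by (A1),

$$d_j:=\int g\,\pi_j\,d\lambda=\int\sigma\,\mathcal L_je^{-t}dt.$$

Orthogonality, Lemma 3(a), and Bessel's inequality yield

$$d_j=0\ \ (j<m),\qquad d_m=N/m!\ge e^{-\Psi}/3,\qquad \sum_jd_j^2\le e^{-2r}.$$

*Step 2: a finite measure of total mass zero.* Set $\rho=m/(m+1)$, so that $\rho\ge1/2$ and $\rho^m\ge1/e$. Let $\nu_1$ be the image of $e^{-(1-\rho)\lambda}g(\lambda)\,d\lambda$ under $\lambda\mapsto\rho\lambda$. Then $\int\pi_j\,d\nu_1=\rho^jd_j$. By Cauchy–Schwarz, $\|\nu_1\|\le\sqrt m$ and $|\nu_1|$ has a finite first moment.

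Let $\mathsf E_a$ be the exponential law with mean $a$, and put $\nu=\nu_1-\nu_1*\mathsf E_1$. This measure has total mass zero, and $\|\nu\|\le2\sqrt m$. The Poisson mixture generated by $\mathsf E_1$ has probabilities $2^{-k-1}$, so

$$\delta_j:=\int\pi_j\,d\nu=\rho^jd_j-\sum_{k=0}^j2^{-k-1}\rho^{j-k}d_{j-k}.$$

Thus $\delta_j=0$ for $j<m$, and $\delta_m=\rho^md_m/2\ge e^{-\Psi}/17$. Young's convolution inequality gives

$$\Big(\sum_j\delta_j^2\rho^{-j}\Big)^{1/2}\le\Big(1+\sum_{k\ge0}2^{-k-1}\rho^{-k/2}\Big)e^{-r}\le3e^{-r}. \tag{A6}$$

*Step 3: two mixing distributions.* Put $w=\varepsilon/\delta_m$. Then

$$w\le17\varepsilon e^{\Psi}\le\frac{\alpha}{2\sqrt m},\qquad w\|\nu\|\le34\sqrt m\,\varepsilon e^\Psi\le\alpha.$$

Let $G_0$ be $w|\nu|+\alpha\mathsf E_m$ plus an atom at $\lambda_0$ carrying the remaining probability, and let $F_0$ be the resulting mixture. As $\lambda_0$ runs from $0$ to $\infty$, the value $F_0(m)$ moves continuously from at least $1-2\alpha$ to at most $2\alpha$. Choose $\lambda_0$ with $F_0(m)=\beta$.

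The measures $G_\pm=G_0\pm w\nu$ are probability measures with finite means. They satisfy (c) and $F_\pm(m)=\beta\pm\varepsilon$. Both dominate $\alpha\mathsf E_m$, so

$$p_j^\pm\ge\alpha(1-\rho)\rho^j. \tag{A7}$$

This proves (a). Since $\Psi\ge m\log2$, the hypothesis implies $\varepsilon\le\alpha/(68m)$. Hence $p_m^+$ and $p_{m+1}^-$ are at least $2\varepsilon$, and both distributions belong to $\mathcal P(m,m+1,\varepsilon)$.

*Step 4: information.* We bound Kullback–Leibler divergence by chi-square divergence. At level $m+1$ only two cells differ, each by $2\varepsilon$, so (a) gives $I_{m+1}\le Cm\varepsilon^2$. At any level, data processing, (A6), and (A7) give

$$I_x\le\sum_j\frac{4w^2\delta_j^2}{\alpha(1-\rho)\rho^j}\le\frac{36w^2(m+1)}{\alpha}e^{-2r}\le Ce^{-2r}.\qquad\square$$

**Proof of Theorems 1 and 3.** For the pair in Lemma 5, we have $I_x=0$ when $x\le m$. Also

$$\Delta_{F_+}(m+1)=(b+h)\varepsilon,\qquad \Delta_{F_+}(x)\ge(b+h)p^+_{m+1}\ge c/m\quad(x\ge m+2). \tag{A8}$$

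Lemma 4 with $x_0=\infty$ therefore gives

$$\underline V\ge\frac cm\min\{\varepsilon^{-1},e^{2r}\} \tag{A9}$$

for every $r$ allowed in Lemma 5. Taking $r=0$ proves Theorem 1.

For Theorem 3, take $r=r^*-d^{-1}\log(34\sqrt m/\alpha)$. Since $r^*\ge dL$ and $m\le2L$, this is nonnegative for small $\varepsilon$. By (A2), it satisfies the hypothesis of Lemma 5. Substitution in (A9) proves the theorem. $\square$

**Proof of Theorem 4.** Use Lemma 5 with $r=0$. The function

$$f(z)=\int e^{-\lambda(1-z)}\,d(G_+-G_-)(\lambda)$$

is analytic on $\operatorname{Re}z<1$, with Taylor coefficients $p_j^+-p_j^-$ at zero. It is bounded by $68\sqrt m\,2^m\varepsilon$ and vanishes to order $m$ at zero.

The map $z\mapsto z/(2-z)$ sends this half-plane onto the unit disk. The Schwarz lemma gives

$$|f(z)|\le68\sqrt m\,2^m\varepsilon\,|z/(2-z)|^m.$$

Cauchy's estimate on $|z|=1/4$ now shows that, for $j\le8m/7$,

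$$|p_j^+-p_j^-|\le68\sqrt m\,\varepsilon\,(8/7)^m4^{m/7}\le68\sqrt m\,\varepsilon\,2^{m/2}\le C\sqrt{m\varepsilon}.$$

The last step uses $\varepsilon2^m\le1$.

At a level $x\le8m/7$, at most $m$ uncensored cells differ, and the censored cell differs by at most the sum of their differences. Every cell has probability at least $\alpha/(15m)$. The chi-square bound gives $I_x\le Cm^4\varepsilon$. Combining this with (A8) and $I_{m+1}\le Cm\varepsilon^2$, we may apply Lemma 4 with $x_0=8m/7$ and $\Gamma=c/(m^5\varepsilon)$. $\square$

### Upper bounds

**Proof of Lemma 1.** We use Sonin's classical monotonicity argument. Let $\varphi(\xi)=e^{-\xi^2/2}H_{2x-1}(\xi)$, where $H_n$ is the Hermite polynomial with leading coefficient $2^n$. With $\xi_0^2=4x-1$,

$$\varphi''=(\xi^2-\xi_0^2)\varphi,\qquad \varphi(0)=0,\qquad |\varphi'(0)|=(2x)!/x!.$$

The function $\varphi'^2+(\xi_0^2-\xi^2)\varphi^2$ has derivative $-2\xi\varphi^2$. Hence $|\varphi'|\le|\varphi'(0)|$ on $[0,\xi_0]$.

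On $[\xi_0,\infty)$, the function $\varphi^2$ is convex and tends to zero, so $\varphi\varphi'\le0$. There $(\varphi'^2)'=2(\xi^2-\xi_0^2)\varphi\varphi'\le0$. The bound thus holds for all $\xi\ge0$.

With $\lambda=\xi^2/2$, we have $\varphi'(\xi)=-2^{3x-1}P(\lambda)e^{-\lambda}$ for a monic polynomial $P$ of degree $x$. Define $a_j$ by $P(\lambda)e^{-\lambda}/x!=\pi_x(\lambda)-\sum_{j<x}a_j\pi_j(\lambda)$. Then

$$\Big|\pi_x-\sum_{j<x}a_j\pi_j\Big|\le\frac{(2x)!}{(x!)^2\,2^{3x-1}}=e_x.$$

Integrate against $G$ and take $v_x(j)=(1+a_j)\mathbf 1\{j<x\}$. $\square$

**Proof of Theorem 2.** Call a stage good if both averages differ from their expectations by less than $\varepsilon-e_m$. There are finitely many functions $v_x$, and each is bounded. By Hoeffding's inequality, stage $j$ is good with conditional probability at least $1-4e^{-\zeta j}$, for some $\zeta>0$ independent of $F$.

In a good stage, $\bar f$ and $\bar v$ lie on the same sides of $\beta$ as $F(x-1)$ and $F(x)$, respectively. The estimate then moves one step toward $x^*$, or remains there. After $M$ consecutive good stages it equals $x^*$. The regret is therefore at most

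$$(b+h)M\Big[\sum_{j\le M}j+\sum_{j>M}4Mj\,e^{-\zeta(j-M)}\Big]<\infty.\qquad\square$$

**Proof of Lemma 2.** Take $P$ from Lemma 3(b), and expand

$$\tilde P=(-1)^xP/x!=\mathcal L_x+\sum_{j<x}c_j\mathcal L_j.$$

The hypothesis gives $\eta:=\int_0^\infty|\tilde P|e^{-Q}\le\varepsilon/(4e)$.

Put $\rho=x/(x+1)$ and $\sigma(t)=\mathbb E[\rho^D\mathcal L_D(t)]$. By (A1),

$$\sigma(t)=\int e^{-(1-\rho)\lambda}J_0(2\sqrt{\rho\lambda t})\,dG(\lambda),$$

so $|\sigma|\le1$. Orthonormality gives

$$\rho^xp_x+\sum_{j<x}c_j\rho^jp_j=\int_0^\infty\sigma\tilde Pe^{-t}dt.$$

All interchanges here are justified by $|\mathcal L_j(t)|\le e^{t/2}$.

On $[2r,\infty)$ we have $Q(t)=t$, so this part of the integral is at most $\eta$ in absolute value. The remaining part equals $\mathbb Eu_0(D)$, where

$$u_0(j)=\rho^j\int_0^{2r}\mathcal L_j\tilde Pe^{-t}dt,\qquad |u_0(j)|\le\rho^je^r\eta.$$

Since $\rho^y\le e^{-r}$, discarding the values $j\ge y$ changes $\mathbb Eu_0(D)$ by at most $\eta$. Set

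$$u(j)=\rho^{-x}u_0(j)\mathbf 1\{j<y\},\qquad v(j)=(1-c_j\rho^{j-x})\mathbf 1\{j<x\}.$$

As $\rho^{-x}\le e$, the total error is at most $2e\eta\le\varepsilon/2$, and $|u|\le\varepsilon e^r/4$. $\square$

**Proof of Theorem 5.** The terms $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They are uniform over $F\in\mathcal P$ but may depend on the parameters of the class.

*Step 1: accuracy of the tests.* Condition on the initial estimate $x$. By Hoeffding's inequality, both averages in Step 2 of the algorithm are within $\varepsilon/8$ of their means with probability $1-O(1/T)$.

In local mode, let $g=F(x)-\beta$, so that $|g|\ge\varepsilon$. Hoeffding's lemma shows that $\exp\{-8\varepsilon\operatorname{sign}(g)W\}$ is a supermartingale. The test therefore errs with probability at most $1/T$. By Wald's identity, its expected length is at most

$$\frac1{|g|}\Big(1+\frac{\log T}{8\varepsilon}\Big). \tag{A10}$$

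In distant mode, (A2) and monotonicity give

$$\Psi(x,\bar r)\ge L+\log(17000(2L)^3)\qquad(m\le x<2L),$$

so Lemma 2 applies. For $x\ge2L$ and small $\varepsilon$, Lemma 1 applies with $e_x\le\varepsilon/2$. Since $|u|\le\varepsilon e^{\bar r}/4$, the average $\bar u$ is within $\varepsilon/8$ of its mean with probability at least $1-2/T$. Hence $|\bar u+\bar v-F(x)|\le3\varepsilon/4$ with probability $1-O(1/T)$.

In either mode, except with probability $O(1/T)$, both tests pass if and only if $x=x^*$.

*Step 2: regret accounting.* The regret in any period is bounded independently of $T$. The initial estimate costs $O(\sqrt{\log T})$ and is wrong with probability $o(1)$. The tests and the fallback sample have conditional expected length $O(\log T)$, so a wrong initial estimate contributes $o(\log T)$ through them. Errors in the tests or in the fallback estimate have probability $O(1/T)$ and contribute $O(1)$.

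The only remaining cost is that of the upward test when $x=x^*$. In local mode, each period costs $(b+h)g$. By (A10), $\overline V\le(b+h)/(8\varepsilon)$.

In distant mode, this cost is zero if $x^*\ge2L$. Otherwise each period costs at most $(b+h)\max\{y,x^*\}\le CL^2$, because $\bar r\le2L$ for small $\varepsilon$. Thus

$$\overline V\le CL^2e^{2\bar r}\le L^{C_0}e^{2r^*}.$$

The smaller of the two bounds is at most $L^{C_0}\min\{\varepsilon^{-1},e^{2r^*}\}=L^{C_0}\varepsilon^{-\kappa(\gamma)}$. $\square$
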